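# Nonlinear Temporal Difference Learning Is a Gradient Flow for All but an $O(h^2)$ Fraction of Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the temporal difference (TD) dynamics with an arbitrary piecewise analytic approximator, such as a ReLU network of any width and depth, whose parameters range over a ball. Let $h$ measure the irreversibility of the Markov chain. We show that there is a set of rewards of codimension at least two such that, outside an $O(h)$-neighborhood of it, TD descends a loss function and every trajectory converges to a fixed point. For analytic approximators, the dynamics is then exactly a gradient flow, in a metric close to the Euclidean one. For random rewards, the probability of failure is $O(h^2)$. No assumption is made on the rank of the Jacobian, on realizability, or on the nondegeneracy of equilibria. The codimension, the radius and the exponent are all optimal. The proof reduces the problem to a one-form on a plane and uses its integrating factor.**

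## I. Introduction

This paper studies when nonlinear TD learning is a gradient flow. Consider an irreducible Markov chain on $n\ge2$ states, with transition matrix $P$, stationary distribution $\mu$, expected reward vector $R$ and discount factor $\gamma\in(0,1)$. If the value function is approximated by $V(\theta)\in\mathbb R^n$, where $\theta\in\mathbb R^m$, the expected TD(0) dynamics is

$$\dot\theta=-\nabla V(\theta)^\top\big(A_\mu V(\theta)-b\big),\qquad A_\mu=D_\mu(I-\gamma P),\quad b=D_\mu R, \tag{1}$$

with $D_\mu=\operatorname{diag}(\mu)$. We refer to $b$ as the reward. Following Neshaei Moghaddam and Gharesifard [13], we write

$$A_\mu=S+h\Omega,$$

where $S$ is symmetric, $\Omega$ is skew-symmetric with norm one, and $h\ge0$. The chain is reversible exactly when $h=0$.

Convergence is classical in two cases: when $V$ is linear [15], and when $h=0$, where (1) is a gradient flow [11]. Outside them, (1) can diverge [15]. Brandfonbrener and Bruna [6] prove convergence when the condition number of $\nabla V\nabla V^\top$ is everywhere smaller than a reversibility coefficient. This requires $m\ge n$, and they leave the case of fewer parameters than states open. Other guarantees concern networks that stay close to their linearization [1], [7], or two-layer mean-field models with enough entropic regularization [14].

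The closest work is [13]. There, a change of coordinates turns (1) into a gradient flow up to a remainder of order $h^2$, provided that a Lie bracket equation can be solved. Trajectories starting near a stable equilibrium are then shown to approach a neighborhood of it. The equation can be unsolvable for every reward, even for linear $V$. The same paper mentions, but does not pursue, the question of whether some metric makes (1) a gradient flow.

We answer this question for all but an $O(h^2)$ fraction of rewards, for every piecewise analytic approximator with bounded parameters. The gradient structure has no remainder and is global, so it yields convergence from every initial condition. We also show that the fraction $h^2$ cannot be improved.

The reason for the exponent is as follows. A trajectory can only cycle if its values enclose an area. This requires the reversible loss to be nearly flat in two independent directions, and each direction imposes one condition on the reward. The counting is modeled on the fact that a convex function has a subdifferential of dimension at least two only on a set of codimension two [2]. It is also related to generic nondegeneracy in semialgebraic optimization [10] and to quantitative Sard theorems [18]. Discarding all degenerate rewards would, however, discard hypersurfaces. Our potential therefore has to exist at degenerate rewards as well.

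## II. TD(0) and Potentials

Let $K\subset\mathbb R^m$ be a closed ball centered at the origin. We assume throughout that $V:K\to\mathbb R^n$ is *piecewise analytic*. This means that $K$ is a union of compact subanalytic sets $K_1,\dots,K_q$, and that $V=V^i$ on $K_i$, with $V^i$ analytic near $K_i$. Networks built from ReLU, max-pooling, tanh, GELU or softmax units are of this form.

Fix $M\ge1$ that bounds $|\theta|$, $|V(\theta)|$ and $\|\nabla V^i(\theta)\|$ for all $i$ and $\theta\in K_i$. Let $\mathbb B=\{v\in\mathbb R^n:|v|\le M\}$. The word *definable* means globally subanalytic, and the standard facts (D1)–(D5) that we use are recalled in the Appendix.

Let $\mathcal J(\theta)=\operatorname{conv}\{\nabla V^i(\theta):\theta\in K_i\}$, let $N_K(\theta)$ be the normal cone of $K$, and define

$$\mathcal G(\theta,w)=\{J^\top w+\nu: J\in\mathcal J(\theta),\ \nu\in N_K(\theta)\},\qquad \sigma(\theta,w)=\min_{g\in\mathcal G(\theta,w)}|g|.$$

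The map $\mathcal G$ has convex values and a closed graph. The function $\sigma$ is definable, lower semicontinuous, and $M$-Lipschitz in $w$. We study

$$\dot\theta\in-\mathcal G\big(\theta,w(V(\theta))\big),\qquad w(v)=Sv-b+H(v). \tag{2}$$

Here $S$ is any symmetric matrix and $H$ is an *$h$-perturbation*, that is, a definable $h$-Lipschitz map $\mathbb B\to\mathbb R^n$ with $|H|\le hM$. For $H(v)=h\Omega v$, (2) is TD(0) projected onto $K$. Its solutions include all solutions of (1) that stay in $K$.

We abbreviate $\sigma(\theta)=\sigma(\theta,w(V(\theta)))$, so that the equilibria of (2) are the zeros of $\sigma$. The loss of the unperturbed problem is

$$E_b(v)=\tfrac12v^\top Sv-b\cdot v.$$

An *arc* is an absolutely continuous curve in $K$. We need a chain rule of the kind used in [5], [9].

**Lemma 2.1:** Let $\theta(t)$ be an arc and $v(t)=V(\theta(t))$. For almost every $t$, we have $|\dot v|\le M|\dot\theta|$, and $w\cdot\dot v=g\cdot\dot\theta$ for all $w\in\mathbb R^n$ and $g\in\mathcal G(\theta,w)$. In particular, $|w\cdot\dot v|\le\sigma(\theta,w)|\dot\theta|$.

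*Proof:* A segment meets each $K_i$ in finitely many points and intervals, so $V$ is $M$-Lipschitz and $v$ is absolutely continuous. Discard the times at which $\theta$ or $v$ is not differentiable, and the countably many isolated points of the sets $\{t:\theta(t)\in K_i\}$. At the remaining interior times, $\dot v=\nabla V^i(\theta)\dot\theta$ whenever $\theta\in K_i$. Moreover, if $\nu\in N_K(\theta(t))$, then $s\mapsto\nu\cdot\theta(s)$ is maximal at $t$, so $\nu\cdot\dot\theta=0$. ■

**Definition 2.2:** Let $0<\delta<1$. The dynamics (2) is a *$\delta$-gradient* if there is a Lipschitz function $\ell:\mathbb B\to\mathbb R$, called a *potential*, such that along every arc, with $v=V(\theta)$,

$$\Big|\frac{d}{dt}\ell(v)-w(v)\cdot\dot v\Big|\le\delta\,\sigma(\theta)\,|\dot\theta|\quad\text{almost everywhere.} \tag{3}$$

The error in (3) is relative to the size of the TD update, and so it vanishes at every equilibrium. Our main result is the following.

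**Theorem 2.3:** There is a constant $C$, depending only on the approximator and $M$, with the following property. For every symmetric $S$, there is a closed definable set $\Sigma\subset\mathbb R^n$ of dimension at most $n-2$ such that, for all $h>0$ and $\delta\in(0,1)$, some Borel set $X\subset\mathbb R^n$ satisfies:

1) For every $b\notin X$ and every $h$-perturbation, (2) is a $\delta$-gradient, with a potential satisfying $|\ell-E_b|\le6\sqrt n\,M^2h$.

2) Every point of $X$ is within distance $Ch/\delta$ of $\Sigma$.

3) If the entries of $b$ are independent and have densities bounded by $\phi$, then
$$\mathbb P(b\in X)\le(C\phi h/\delta)^2.$$

The next result describes what a potential provides.

**Theorem 2.4:** Suppose that (2) is a $\delta$-gradient.

1) Every solution of (2) on $[0,\infty)$ has finite length and converges to an equilibrium.

2) Suppose that $V$ is analytic (that is, $q=1$) and $H$ is smooth. Let $\delta'\in(\delta,1)$, and let $O$ be an open ball whose closure lies in the interior of $K$. Then on $O$ the dynamics is exactly
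$$\dot\theta=-G(\theta)^{-1}\nabla\mathcal F(\theta),$$
where $\mathcal F$ is $C^1$, $G$ is symmetric with $\|G-I\|\le\delta'$, and both are smooth away from the equilibria.

3) In the case of TD(0), consider the sampled algorithm
$$\theta_{t+1}=\operatorname{proj}_K\Big(\theta_t+\alpha_t\big(r_t+\gamma V_{s_t'}(\theta_t)-V_{s_t}(\theta_t)\big)J_t^\top\mathbf 1_{s_t}\Big).$$
Here $\mathbf 1_s$ is a coordinate vector, the $(s_t,r_t,s'_t)$ are independent stationary transitions with bounded rewards, and $J_t\in\mathcal J(\theta_t)$ is determined by the past. If $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then almost surely every limit point of $(\theta_t)$ is an equilibrium.

**Remark 2.5:** Almost every translate of a compact $C^1$ curve of rewards misses $\Sigma$. A single positive threshold on $h$ then works along the whole curve, even where its equilibria bifurcate.

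**Remark 2.6:** General perturbations cover other algorithms. For $k$-step TD with a diagonal sampling matrix $D$ and true value function $V^*\in\mathbb B$, take $S=D$, $b=DV^*$ and $H(v)=-\gamma^kDP^k(v-V^*)$. The probability of failure is then $O(\gamma^{2k})$ on any chain. Q-learning with a fixed sampling distribution has a piecewise linear $H$ with $h=O(\gamma)$.

For ReLU networks, the Appendix shows that $C\le M^2(2n)^{\operatorname{poly}(m)}$. For a fixed architecture, this bound is polynomial in $M$ and in the number of states.

## III. The Exceptional Rewards

The sets $X$ and $\Sigma$ are defined from the unperturbed problem alone.

**Definition 3.1:** Let $\kappa>0$. A unit vector $e$ is *$\kappa$-soft at $b$* if there are $p\in\mathbb R^n$ with $|p-b|\le\kappa$, and $\theta,\theta'\in K$ with values $v=V(\theta)\ne v'=V(\theta')$, such that $e=(v'-v)/|v'-v|$ and

$$\max\big\{\sigma(\theta,Sv-p),\ \sigma(\theta',Sv'-p),\ |E_p(v')-E_p(v)|\big\}\le\kappa|v'-v|. \tag{4}$$

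Thus a soft direction joins two nearly critical points of nearly equal loss, at any scale. For $i<j$, let $X_{ij}(\kappa)$ be the set of rewards that have two $\kappa$-soft directions $e,e'$ with

$$|e_ie'_j-e_je'_i|\ge1/n. \tag{5}$$

Let $X(\kappa)=\bigcup_{i<j}X_{ij}(\kappa)$. These sets are definable and increase with $\kappa$. We bound them using an estimate on logarithmic derivatives.

**Lemma 3.2:** Let $(\varphi_a)$ be a definable family of real functions, each defined on a subset of $\mathbb R$. There is $N$ such that, for all $a$ and $\tau>0$, the inequality $|\varphi_a'|\le\tau|\varphi_a|$ holds on the domain of $\varphi_a$ outside a set of measure at most $N/\tau$.

*Proof:* Up to finitely many points, the inequality fails exactly on the set $T_{a,\tau}$ where $\varphi_a$ is differentiable and $|\varphi_a'|>\tau|\varphi_a|>0$. By (D1), this set has a bounded number of components. It therefore suffices to bound $t=\tau(x'-x)$ over all $a$, $\tau$ and $[x,x']\subset T_{a,\tau}$.

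On such an interval, the derivative of $\log|\varphi_a|$ has constant sign and modulus at least $\tau$. Hence one of the two ratios $|\varphi_a(x')/\varphi_a(x)|^{\pm1}$ is at least $\exp(t)$. If $t$ were unbounded, it would take every positive value. Then (D2) would give a definable function of $t$ that is at least $\exp(t)$, contradicting (D3). ■

Fix $i<j$, and let $\Pi$ be a plane obtained by fixing all entries of $b$ except $b_i$ and $b_j$. Let $I_i(\kappa)$ and $I_j(\kappa)$ be the projections of $X_{ij}(\kappa)\cap\Pi$ onto its two axes.

**Lemma 3.3:** There is $C_1$, independent of $S$, $\Pi$ and $\kappa$, such that $I_i(\kappa)$ and $I_j(\kappa)$ have measure at most $C_1\kappa$.

*Proof:* By symmetry, we treat $I_i(\kappa)$. For $x\in I_i(\kappa)$, choose $b(x)\in X_{ij}(\kappa)\cap\Pi$ with $b_i(x)=x$. Choose also two soft directions satisfying (5), and a triple $(p,\theta,\theta')$ for each. By (D2), these choices can be made definable in $(S,\Pi,\kappa,x)$. For each triple, let $f=E_p(v')-E_p(v)$.

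Apply Lemma 3.2, with $\tau=1/(9nM\kappa)$, to $f$ and to the coordinates of $\theta$, $\theta'$ and $p-b$, for both triples. These are $4m+2n+2$ functions of $x$. With dots denoting derivatives in $x$, both triples satisfy

$$|\dot\theta|,\,|\dot\theta'|\le\tau M,\qquad|\dot p-\dot b|\le\tau\kappa,\qquad|\dot f|\le\tau\kappa|v'-v| \tag{6}$$

outside a set of measure at most $(4m+2n+2)N/\tau$.

We claim that (6) can hold for both triples only on a null set. Differentiating $f$ gives

$$(v'-v)\cdot\dot p=(Sv'-p)\cdot\dot v'-(Sv-p)\cdot\dot v-\dot f.$$

By Lemma 2.1 and (4), at almost every point where (6) holds, the right-hand side has modulus at most $(2M+1)\tau\kappa|v'-v|$. Hence $|e\cdot\dot b|\le4M\tau\kappa$, and the same bound holds for $e'$. Since $\dot b_i=1$, and $\dot b$ vanishes outside the coordinates $i$ and $j$,

$$|e_ie'_j-e_je'_i|=|e'_j\,(e\cdot\dot b)-e_j\,(e'\cdot\dot b)|\le8M\tau\kappa<1/n.$$

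This contradicts (5) and proves the claim. We may take $C_1=9nM(4m+2n+2)N$. ■

**Proposition 3.4:** If the entries of $b$ are independent with densities at most $\phi$, then $\mathbb P(b\in X(\kappa))\le\binom n2(\phi C_1\kappa)^2$. Moreover, there is a closed definable set $\Sigma$ of dimension at most $n-2$ such that, for every $\kappa$, the set $X(\kappa)$ lies within distance $\sqrt2C_1\kappa$ of $\Sigma$.

*Proof:* The first assertion follows from Fubini's theorem, since $X_{ij}(\kappa)\cap\Pi\subset I_i(\kappa)\times I_j(\kappa)$.

For the second, ignore the pairs $(i,j)$ for which $X_{ij}(\kappa)$ is empty for all $\kappa$. For any other pair and any plane $\Pi$, let

$$k(x)=\inf\{\kappa:x\in I_i(\kappa)\}.$$

This is finite, because a $\kappa$-soft direction at $b$ is $(\kappa+|b-b'|)$-soft at $b'$. Let $Z_i(\Pi)$ be the set of points that have no neighborhood on which $k$ is constant or strictly monotone. It is finite by (D1), and $k$ is monotone on each complementary interval.

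Let $x\in I_i(\kappa)\setminus Z_i(\Pi)$. On one of the two parts into which $x$ divides its interval, we have $k\le\kappa$. That part lies in $I_i(\kappa')$ for every $\kappa'>\kappa$, so its length is at most $C_1\kappa$. It therefore ends at a point of $Z_i(\Pi)$ within distance $C_1\kappa$ of $x$.

Define $Z_j(\Pi)$ in the same way, and let $\Sigma_{ij}$ be the union over all $\Pi$ of the grids $Z_i(\Pi)\times Z_j(\Pi)\subset\Pi$. This set is definable and meets each $\Pi$ in a finite set. By (D4), the closure $\Sigma$ of $\bigcup\Sigma_{ij}$ has dimension at most $n-2$. ■

## IV. Construction of the Potential

We now show that a single soft direction does no harm.

**Proposition 4.1:** Let $\kappa=80nMh/\delta$. Suppose that there is a unit vector $e$ with $|e\cdot e'|\ge1/2$ for every $e'$ that is $\kappa$-soft at $b$. Then for every $h$-perturbation, (2) is a $\delta$-gradient, with $|\ell-E_b|\le6\sqrt nM^2h$.

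*Proof:* Write $E=E_b$, and let

$$a=2\sqrt n,\qquad\rho=a^2Mh/\kappa=\delta/20.$$

Note that $a\ge2$, $\rho\le1/20$ and $hM\le\kappa/2$.

*Step 1: Two coordinates determine the nearly critical values.* We claim that for all $\theta,\theta'\in K$, with values $v,v'$ and $u=v'-v$,

$$|u|\le2|e\cdot u|+\frac2\kappa\Big(|E(v')-E(v)|+\sigma(\theta)+\sigma(\theta')\Big). \tag{7}$$

We may assume that $u\ne0$ and that each of the three terms in parentheses is at most $\kappa|u|/2$. Let $p=b-H(v)$. Then $|p-b|\le\kappa$ and $\sigma(\theta,Sv-p)=\sigma(\theta)$, while

$$\sigma(\theta',Sv'-p)\le\sigma(\theta')+hM|u|,\qquad|E_p(v')-E_p(v)|\le|E(v')-E(v)|+hM|u|.$$

Thus $u/|u|$ is $\kappa$-soft at $b$, so $|u|\le2|e\cdot u|$. This proves (7).

Adapting McShane's extension formula [12], define for $(x,z)\in\mathbb R^2$ and $1\le k\le n$

$$\Gamma^0_k(x,z)=\inf_{\theta\in K}\Big\{V_k(\theta)+2|x-e\cdot V(\theta)|+\frac2\kappa|z-E(V(\theta))|+\frac2\kappa\sigma(\theta)\Big\}.$$

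This function is $2$-Lipschitz in $x$ and $(2/\kappa)$-Lipschitz in $z$. For $v=V(\theta)$, we have $|\Gamma_k^0(e\cdot v,E(v))-v_k|\le2\sigma(\theta)/\kappa$. The upper bound comes from using $\theta$ in the infimum, and the lower bound from (7).

Fix $\varepsilon\in(0,1)$. Projecting $\Gamma^0$ onto $\mathbb B$ and mollifying gives a smooth map $\Gamma:\mathbb R^2\to\mathbb B$ with

$$|\Gamma_x|\le a,\qquad|\Gamma_z|\le\frac a\kappa,\qquad|\Gamma(e\cdot v,E(v))-v|\le\frac a\kappa\sigma(\theta)+\varepsilon\quad\text{for }v=V(\theta). \tag{8}$$

Similarly, composing $H$ with the projection onto $\mathbb B$ and mollifying gives a smooth $h$-Lipschitz map $\widetilde H$ on $\mathbb R^n$. It satisfies $|\widetilde H|\le hM$ everywhere and $|\widetilde H-H|\le\varepsilon$ on $\mathbb B$.

*Step 2: An integrating factor.* On the plane, consider the one-form

$$\omega=dz+\widetilde H(\Gamma)\cdot d\Gamma=\omega_1\,dx+\omega_2\,dz.$$

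The second derivatives of $\Gamma$ cancel in $d\omega$, so (8) gives

$$|\omega_1|\le ahM,\qquad|\omega_2-1|\le\rho,\qquad|\partial_x\omega_2-\partial_z\omega_1|\le\frac{2ha^2}{\kappa}=\frac{2\rho}M. \tag{9}$$

The equation $dz/dx=-\omega_1/\omega_2$ has a smooth and bounded right-hand side. Let $L(x,z)$ be the value at $0$ of its solution through $(x,z)$. Then $L$ is smooth, and $dL=\lambda\omega$ with $\lambda=L_z/\omega_2>0$.

At $x=0$ we have $\lambda=1/\omega_2$. Along each solution, the identity $d(\lambda\omega)=0$ reads

$$\frac d{dx}\log\lambda=-\frac{\partial_x\omega_2-\partial_z\omega_1}{\omega_2}.$$

On the strip $|x|\le M$, it follows that $|\log\lambda|\le3\rho/(1-\rho)$. Together with the bound on $\omega_1/\omega_2$, this gives

$$|\lambda-1|\le4\rho,\qquad|L(x,z)-z|\le2ahM^2\qquad\text{for }|x|\le M. \tag{10}$$

*Step 3: Back to the value space.* Define $z(v)$ implicitly by

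$$z=E(v)+\widetilde H(v)\cdot\big(v-\Gamma(e\cdot v,z)\big). \tag{11}$$

The right-hand side is $\rho$-Lipschitz in $z$, so $z(v)$ exists, is unique and is smooth. Let

$$y(v)=(e\cdot v,z(v)),\qquad\hat v=\Gamma(y(v)),\qquad\Delta=v-\hat v,\qquad\ell_\varepsilon(v)=L(y(v)).$$

For $v\in\mathbb B$, we have $|\Delta|\le2M$ and $|z-E|\le hM|\Delta|$. By (10), $|\ell_\varepsilon-E|\le3ahM^2$. We also have $|\Delta|\le|v-\Gamma(e\cdot v,E(v))|+\rho|\Delta|$, so (8) gives

$$|\Delta|\le\frac{2a}\kappa\sigma(\theta)+2\varepsilon\quad\text{for }v=V(\theta). \tag{12}$$

Now differentiate at $v\in\mathbb B$ in an arbitrary direction $\dot v$. Let

$$W=\big(Sv-b+\widetilde H(v)\big)\cdot\dot v,\qquad Y=\omega(\dot y)=\dot z+\widetilde H(\hat v)\cdot\dot{\hat v}.$$

Differentiating (11) yields

$$Y-W=\big(\nabla\widetilde H(v)\dot v\big)\cdot\Delta+\big(\widetilde H(\hat v)-\widetilde H(v)\big)\cdot\dot{\hat v},$$

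and so $|Y-W|\le h|\Delta|(|\dot v|+|\dot{\hat v}|)$. By (9), $|\dot z|\le2|Y|+2ahM|\dot v|$. Then (8) gives

$$|\dot{\hat v}|\le(a+2\rho)|\dot v|+\frac{2a}\kappa|Y|.$$

Since $1+a+2\rho\le2a$ and $2ah|\Delta|/\kappa\le2\rho$, we obtain

$$|Y-W|\le2ah|\Delta||\dot v|+2\rho|Y|.$$

Finally, $\dot\ell_\varepsilon=\lambda Y$. Using (10) and $|Y|\le|W|+|Y-W|$,

$$|\dot\ell_\varepsilon-W|\le\frac{1+4\rho}{1-2\rho}\big(2ah|\Delta||\dot v|+2\rho|W|\big)+4\rho|W|\le3ah|\Delta||\dot v|+7\rho|W|. \tag{13}$$

*Step 4: The limit.* By (13), the functions $\ell_\varepsilon$ are Lipschitz on $\mathbb B$, uniformly in $\varepsilon$. Along a sequence $\varepsilon\to0$, they converge uniformly to a Lipschitz function $\ell$ with $|\ell-E|\le3ahM^2$.

Along any arc, (12), (13) and Lemma 2.1 give

$$\Big|\frac d{dt}\ell_\varepsilon(v)-w(v)\cdot\dot v\Big|\le\big(6\rho\,\sigma(\theta)+7\rho\,\sigma(\theta)+O(\varepsilon)\big)|\dot\theta|.$$

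We integrate over an arbitrary time interval, let $\varepsilon\to0$, and differentiate again. Since $13\rho\le\delta$, this proves (3). ■

*Proof of Theorem 2.3:* Let $\kappa=80nMh/\delta$, $X=X(\kappa)$ and $C=80n^2MC_1$. Parts 2) and 3) follow from Proposition 3.4. If $b\notin X$, any two $\kappa$-soft directions satisfy

$$1-(e\cdot e')^2=\sum_{i<j}(e_ie'_j-e_je'_i)^2<\tfrac12.$$

Proposition 4.1 therefore applies, with $e$ any soft direction, or any unit vector if there is none. ■

## V. Convergence and the Metric

In this section, (2) is a $\delta$-gradient. Let $\mathcal L=\ell\circ V$, and let $Z$ be the set of equilibria. By (3) and Lemma 2.1,

$$\Big|\frac d{dt}\mathcal L(\theta)\Big|\le2\sigma(\theta)|\dot\theta| \tag{14}$$

along every arc. Our potential need not be definable, so the usual Łojasiewicz inequality does not apply to it. We derive one from the definability of $\sigma$.

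**Lemma 5.1:** If $Z\neq\emptyset$, then $\mathcal L(Z)$ is finite, and there are $c,C_2>0$ such that

$$\operatorname{dist}\big(\mathcal L(\theta),\mathcal L(Z)\big)\le C_2\,\sigma(\theta)^{1+c}\quad\text{for all }\theta\in K.$$

*Proof:* By (D1) and (D4), $Z$ has finitely many components, each connected by rectifiable paths. By (14), $\mathcal L$ is constant on each of them.

The set $\mathcal E=\{(\theta,\eta)\in K\times[0,1]:\sigma(\theta)\le\eta\}$ is compact and definable. By (D5), there is a definable triangulation $\Psi$ of $\mathcal E$ for which $\eta\circ\Psi$ is affine on each simplex. By (D3), $\Psi$ is Hölder continuous with some exponent $c>0$. Let $\eta_0$ be the least positive value of $\eta\circ\Psi$ at a vertex.

Suppose that $\eta=\sigma(\theta)<\eta_0$. The point $\Psi^{-1}(\theta,\eta)$ has total barycentric weight at most $\eta/\eta_0<1$ on the vertices with positive values. Remove these weights and renormalize. The segment to the resulting point has length $O(\eta)$, and $\eta\circ\Psi$ decreases to zero along it.

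The image of this segment gives a path from $\theta$ to $Z$, of diameter $O(\eta^c)$, on which $\sigma\le\eta$. These paths form a definable family, so their lengths are $O(\eta^c)$ by (D1). Now (14) gives the inequality. For $\sigma(\theta)\ge\eta_0$, it holds after enlarging $C_2$. ■

*Proof of Theorem 2.4:* 1) Along a solution, Lemma 2.1 with $g=-\dot\theta$ gives $w\cdot\dot v=-|\dot\theta|^2$, and hence $|\dot\theta|=\sigma(\theta)$. By (3),

$$\frac d{dt}\mathcal L(\theta)\le-(1-\delta)\sigma(\theta)^2. \tag{15}$$

Thus $\mathcal L$ decreases to a limit $\mathcal L_\infty$, and $\liminf_{t\to\infty}\sigma(\theta(t))=0$. By compactness and lower semicontinuity, $Z\ne\emptyset$ and $\mathcal L_\infty\in\mathcal L(Z)$.

We conclude with Łojasiewicz's classical argument. For large $t$, the gap $y=\mathcal L-\mathcal L_\infty$ equals $\operatorname{dist}(\mathcal L,\mathcal L(Z))$, so $y\le C_2\sigma^{1+c}$. While $y>0$, (15) gives

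$$-\frac d{dt}\,y^{c/(1+c)}\ge c'\sigma(\theta)=c'|\dot\theta|$$

for a constant $c'>0$. If $y$ reaches zero, the solution is constant from then on. The length is therefore finite, and the limit lies in $Z$ by lower semicontinuity.

2) In the interior of $K$, the dynamics is $\dot\theta=-g(\theta)$, where $g=\nabla V^\top w(V)$ is smooth and $\sigma=|g|$. Let $\chi$ be a smooth probability density supported in the unit ball. For small $\varepsilon>0$, define on $O$

$$\mathcal F(\theta)=\int\mathcal L(\theta_\zeta)\,\chi(\zeta)\,d\zeta,\qquad\theta_\zeta=\theta+\varepsilon|g(\theta)|\zeta.$$

A change of variables shows that $\mathcal F$ is smooth where $g\ne0$. Along any segment in $O$,

$$|\dot\theta_\zeta-\dot\theta|\le O(\varepsilon)|\dot\theta|,\qquad|g(\theta_\zeta)-g(\theta)|\le O(\varepsilon)|g(\theta)|.$$

Applying (3) to the arcs $\theta_\zeta$ and averaging gives $|\frac d{dt}\mathcal F-g\cdot\dot\theta|\le\delta'|g||\dot\theta|$ when $\varepsilon$ is small enough. Hence $\mathcal F$ is differentiable with zero gradient at the zeros of $g$, and $d=\nabla\mathcal F-g$ satisfies $|d|\le\delta'|g|$ everywhere. In particular, $\mathcal F$ is $C^1$.

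That a strict Lyapunov function yields a metric is due to Bárta, Chill and Fašangová [3]. Here we can take $G=I$ at the equilibria and, elsewhere,

$$G=I+\frac{dg^\top+gd^\top-(d\cdot g)I}{|g|^2}.$$

Then $Gg=g+d=\nabla\mathcal F$. The eigenvalues of the numerator belong to $\{\pm|d||g|,\,-d\cdot g\}$, so $\|G-I\|\le\delta'$.

3) Write the iteration as

$$\theta_{t+1}=\theta_t+\alpha_t(y_t+\xi_t),\qquad y_t=-J_t^\top w(V(\theta_t))-\nu_t,$$

where $\xi_t$ is a bounded martingale difference and $\nu_t\in N_K(\theta_{t+1})$. The projection moves a point by no more than the length of the step, so $\nu_t$ is bounded. The series $\sum\alpha_t\xi_t$ converges almost surely.

If $\theta_{t_k}\to\bar\theta$, then $\theta_{t_k+1}\to\bar\theta$ as well. Every cluster point of $y_{t_k}$ then lies in the convex set $-\mathcal G(\bar\theta,w(V(\bar\theta)))$. The set $\mathcal L(Z)$ is finite. By (15) and lower semicontinuity, $\mathcal L$ is nonincreasing along solutions, and is not constant along those that start outside $Z$. Proposition A.1 now applies. ■

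## VI. Sharpness

Let $S$ be any positive definite matrix, let $\Omega$ be any skew-symmetric matrix of norm one, and let $H(v)=h\Omega v$. This covers every irreversible chain, and mixing such a chain with its time reversal realizes all smaller values of $h$.

Using an invariant plane of $S^{-1/2}\Omega S^{-1/2}$, choose $U\in\mathbb R^{n\times2}$ and $c>0$ with

$$U^\top SU=I,\qquad U^\top\Omega U=c\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

We identify $\mathbb R^2$ with $\mathbb C$, and let $\beta=U^\top b$ and $\eta=ch$. Then $U^\top(S+h\Omega)U$ is multiplication by $1+\mathrm i\eta$.

**Example 6.1:** Let $K$ be the disc of radius $2$, and let

$$V(\theta)=\big(\tfrac52-\tfrac52|\theta|^2+|\theta|^4\big)\,U\theta.$$

In polar coordinates $\theta=r\exp(\mathrm i\psi)$, we have $V=U\big(F(r)\exp(\mathrm i\psi)\big)$, where $F(1)=1$ and $F'(r)=\frac52(1-r^2)(1-2r^2)$. In particular, $F\ge1$ for $r\ge1/\sqrt2$. The dynamics (1) reads

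$$\dot r=-F'(r)\Big(F(r)-\operatorname{Re}\big(\beta\exp(-\mathrm i\psi)\big)\Big),\qquad\dot\psi=-\frac{F(r)}{r^2}\Big(\eta F(r)-\operatorname{Im}\big(\beta\exp(-\mathrm i\psi)\big)\Big).$$

Suppose that $|\beta|<\eta\le1$. Every solution starting in $1/\sqrt2<r<2$ has $r\to1$ and $\dot\psi\le-(\eta-|\beta|)/4$. Hence TD(0) has an attracting limit cycle for every reward in the tube $\{|U^\top b|<ch\}$. This tube surrounds a subspace of codimension two. If $b$ is uniform on $[-1,1]^n$, its probability is of order $h^2$.

The dependence on $\delta$ is also attained. On the unit circle, $\oint w\cdot dv=2\pi\eta$ and $\sigma\le\eta+|\beta|$. Integrating (3) around the circle gives $\eta\le\delta(\eta+|\beta|)$. The dynamics is therefore not a $\delta$-gradient when $|\beta|<ch(1-\delta)/\delta$.

Thus the dimension $n-2$, the radius $h/\delta$ and the probability $(h/\delta)^2$ in Theorem 2.3 are optimal, the last two up to constants for $\delta\le1/2$ and small $h/\delta$.

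**Example 6.2:** The bound $M$ cannot be dropped. Consider a normalization layer followed by a bias,

$$V(\xi,\zeta)=U\big(\xi/|\xi|+\zeta\big),\qquad\xi\in\mathbb C\setminus\{0\},\ \zeta\in\mathbb C.$$

Let $A=1+\mathrm i\eta$, $\xi=|\xi|\exp(\mathrm i\psi)$ and $z=\zeta-\beta/A$. Under (1), $|\xi|$ is constant and

$$\dot z=-A\big(\exp(\mathrm i\psi)+z\big),\qquad\dot\psi=-|\xi|^{-2}\operatorname{Im}\big(A(1+z\exp(-\mathrm i\psi))\big).$$

With $\varpi=-2(1+\eta^2)/\eta$, direct substitution shows that

$$|\xi|^{-2}=1+4/\eta^2,\qquad\psi=\varpi t,\qquad z=-\frac{A}{A+\mathrm i\varpi}\exp(\mathrm i\varpi t)$$

is a solution. So there is a periodic orbit for *every* reward and every $h>0$. It lies where the Jacobian has size of order $1/h$.

## VII. Summary & Conclusion

We showed that the gradient structure of reversible TD learning survives irreversibility of size $h$, globally and for every piecewise analytic approximator with bounded parameters. The only exceptions are rewards within distance $O(h)$ of a set of codimension at least two. The probability that some trajectory fails to converge is therefore $O(h^2)$, and a polynomial approximator with two parameters attains this order.

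These results concern convergence to fixed points, and they do not bound the approximation error there. Our bound on $C$ is exponential in a polynomial of $m$, and the sampled result assumes independent transitions. Smaller constants for particular architectures and Markovian sampling are left for future work.

## Appendix

Definable sets include semialgebraic sets, compact subanalytic sets, and graphs of analytic maps restricted to the latter. Any set described from definable sets by a first-order formula is definable. We recall the following facts from [8], [16].

**(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. Apart from finitely many points, the domain of a definable function of one variable splits into finitely many intervals on which the function is $C^1$, and constant or strictly monotone. These numbers are uniformly bounded in a definable family. Hence the continuous paths in a definable family have length at most a constant times their diameter.

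**(D2)** A definable family of nonempty sets has a definable selection.

**(D3)** A definable function on $(0,\infty)$ grows at most polynomially at infinity. A continuous definable map on a compact set is Hölder continuous.

**(D4)** A definable set has finitely many components, each connected by definable paths. Its dimension is preserved by closure and by definable maps with finite fibers.

**(D5)** If $f$ is a continuous definable function on a compact set $\mathcal E$, there is a definable homeomorphism $\Psi$ from a finite simplicial complex onto $\mathcal E$ such that $f\circ\Psi$ is affine on each simplex.

The following is a special case of [9, Theorem 3.2].

**Proposition A.1:** Let $\mathcal T$ be a map on $K$ with closed convex values, and let $\theta_{t+1}=\theta_t+\alpha_t(y_t+\xi_t)\in K$. Assume that:

- $y_t$ is bounded, $\alpha_t>0$, $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$, and $\sum\alpha_t\xi_t$ converges;
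- $\operatorname{dist}(y_{t_k},\mathcal T(\bar\theta))\to0$ whenever $\theta_{t_k}\to\bar\theta$;
- some continuous function takes finitely many values on $\mathcal T^{-1}(0)$, is nonincreasing along solutions of $\dot\theta\in\mathcal T(\theta)$, and is not constant along those starting outside $\mathcal T^{-1}(0)$.

Then every limit point of $(\theta_t)$ lies in $\mathcal T^{-1}(0)$.

### A. The Size of the Constant

We use effective quantifier elimination [4, Chapter 14]. Consider a formula with at most two free variables, a bounded number of quantifier blocks of $O(m)$ variables each, and $s$ polynomials of degree at most $d$. It is equivalent to a quantifier-free formula whose polynomials have number and degrees at most $(2sd)^{\operatorname{poly}(m)}$, whatever the real coefficients.

**Proposition A.2:** Suppose that each $V^i$ is a polynomial of degree at most $d$, and that each $K_i$ is defined by at most $q$ weak polynomial inequalities of degree at most $d$. Then one can take $C\le M^2(2nqd)^{\operatorname{poly}(m)}$. For a ReLU network with at most $m$ parameters and at most $m$ units, one can take $C\le M^2(2n)^{\operatorname{poly}(m)}$.

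*Proof:* It suffices to bound $C_1$ in Lemma 3.3.

*Reduction to $O(m)$ variables.* By Carathéodory's theorem, the matrices $J,J'$ attaining the two minima in (4) can be taken to be convex combinations of $m+1$ Jacobians each. Projecting $p-b$ onto the span of $v'-v$ and the columns of $J$ and $J'$ preserves Definition 3.1. We may therefore write

$$p=b+J\xi+J'\xi'+\zeta(v'-v).$$

Fix the indices of the Jacobians for both triples, in one of $q^{4m+4}$ ways. The choices in Lemma 3.3 are then described by $O(m)$ real variables. These are subject to $O(mq)$ weak polynomial inequalities of degree $O(d)$, and to $v\ne v'$ for both triples.

Require in addition that $|v'-v|\ge\varepsilon$ and that all variables be at most $1/\varepsilon$ in modulus. The resulting sets are compact and exhaust the choices as $\varepsilon\to0$, so it suffices to prove a bound independent of $\varepsilon$. For each $x$, select the lexicographically least choice.

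Let $\varphi$ be one of the functions to which Lemma 3.2 is applied. Its graph, and the set $T$ where $|\varphi'|>\tau|\varphi|>0$, are given by formulas of the kind described above. Hence, for some integer $D\le(2qd)^{\operatorname{poly}(m)}$, the set $T$ has at most $D$ components. Moreover, the graph has empty interior, so it lies in the zero set of a nonzero polynomial $\sum_kp_k(x)y^k$ of degree at most $D$.

*Length of a component.* Rescale an interval $[x,x']\subset T$ to $[0,1]$, oriented so that $(\log|\varphi|)'\ge t=\tau(x'-x)$. The nonzero $p_k$ have at most $D^2$ complex roots in total. There is thus a subinterval of length $l\ge1/(6D^2)$ at distance at least $l$ from all these roots. On it, $|p_k'/p_k|\le D/l$.

The terms $p_k\varphi^k$ sum to zero. At every point of the subinterval, the two largest in modulus therefore have a ratio of moduli in $[1/D,D]$. For each of the at most $D^2$ pairs $k>k'$, the logarithm of this ratio has derivative at least $t-2D/l$. Consequently,

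$$l\,(t-2D/l)\le2D^2\log D,$$

and so $t\le24D^5$. We may thus take $N=24D^6$. Summing over the choices of indices proves the first bound.

*ReLU networks.* Given a state and an on/off pattern of the units, each pre-activation is a polynomial in $\theta$ of degree at most $m$. There are at most $nm2^m$ such polynomials. They realize at most $(2n)^{\operatorname{poly}(m)}$ sign vectors, since $s\ge m$ polynomials of degree at most $d$ in $m$ variables realize at most $(O(sd))^m$ [4], [17].

For each realized activation pattern on all states, take the piece of $K$ defined by the corresponding weak sign conditions, of which there are at most $nm$. These pieces cover $K$, and $V$ is polynomial on each of them. The Jacobian computed by backpropagation with the convention $\operatorname{ReLU}'(0)=0$ belongs to $\mathcal J(\theta)$. The second bound follows. ■
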